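# Eliminating the Line Search from Quasi-Newton Methods for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-Newton iterations which always try the unit step, always update the matrix, and keep the better of the two points. For $n\ge2$, a fixed value of Shanno's parameter $t$ gives convergence on every strongly convex function with Lipschitz gradient, from every initial point and positive definite matrix, if and only if $1<t\le\infty$. In particular, the BFGS update needs no line search on such functions. The rate is linear with explicit constants, and superlinear if the Hessian is Hölder continuous at the minimizer. At $t=1$, the DFP update, the iteration can fail although every unit step satisfies the strong Wolfe conditions. With a safeguard on the gradient difference, the BFGS version converges in value on every differentiable convex function with bounded level sets.

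*Key Words and Phrases.* Quasi-Newton methods, Broyden family, BFGS, DFP, unit steps, global convergence, superlinear convergence.

**I. Introduction.** A quasi-Newton method for minimizing $f(x)$, $x\in\mathbb R^n$, carries a point $x^{(K)}$, its gradient $g^{(K)}$, and a positive definite estimate $H^{(K)}$ of the inverse Hessian. Ordinarily it searches along $-H^{(K)}g^{(K)}$ for a step $s$, and then corrects the matrix using $s$ and the change $y$ in the gradient. In Shanno's parametrization [18], the Broyden family of corrections is

$$H_+=H+t\,\frac{ss'}{s'y}-\frac{(Hy+(t-1)s)(Hy+(t-1)s)'}{y'Hy+(t-1)s'y}.\tag{1}$$

The value $t=1$ gives the DFP update, and the limit $t=\infty$ gives the BFGS update.

Shanno and Kettler [19] proved that, after an exact search, $t$ controls only the length of the next search vector. They hoped that a good choice of $t$ would make the search unnecessary, and tested several ways of predicting the right length. This paper shows that for smooth strongly convex functions no prediction is needed. Consider the iteration

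$$\begin{aligned}
&s=-H^{(K)}g^{(K)},\qquad z=x^{(K)}+s,\qquad y=\nabla f(z)-g^{(K)},\\
&H^{(K+1)}\text{ is obtained from }H^{(K)}\text{ by (1)},\\
&x^{(K+1)}=z\ \text{ if } f(z)<f(x^{(K)}),\qquad x^{(K+1)}=x^{(K)}\ \text{ otherwise}.
\end{aligned}\tag{2}$$

Each iteration costs one evaluation of $f$ and its gradient. There is no step length or trust radius, no constant of the problem is used, and the iteration is affine invariant. Since $H_+y=s$, the next trial point is the same whichever point is kept. The comparison only selects the point from which the next gradient difference is measured.

Keeping the better point in this way goes back to Davidon's rank-one variance algorithm [5]. For $t=\infty$, (2) is the linesearch-free BFGS iteration of Guo and Lewis [8], who explored it through examples and experiments, mainly on nonsmooth functions. We know of no earlier proof that it converges on general smooth strongly convex functions.

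For nonquadratic $f$, the classical theory of unit steps is local [1]. The global theorems of Powell [14] and of Byrd, Nocedal and Yuan [3], and their quantitative successors [6], [10], [11], rely on line searches. The search can be replaced by a formula for the step length, but the formulas in [7], [17], [20] require a Lipschitz constant or second derivative information.

Section II represents the inverse of (1) as a function of $t$. Section III shows that on strongly convex functions with Lipschitz gradient, (2) converges linearly whenever $t\ge t_0>1$. If the Hessian is Hölder continuous at the minimizer, only finitely many trials are rejected and the convergence is superlinear. The proofs use the trace–determinant function of Byrd and Nocedal [2]. The new point is that, when this function is suitably scaled, every unit step which fails to reduce $f$ appreciably reduces it instead.

Section III also shows that no constant $t\le1$ will do. The example for $t=1$ adapts a construction of Liu, Wang, Wen, Yuan and Zhang [12], in which the step lengths are chosen along with the function. Here they all equal one.

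Section IV adds a safeguard to the case $t=\infty$. The resulting method converges in value on every differentiable convex function with bounded level sets. When the gradient is Lipschitz, its number of evaluations has the order which [6] and [11] obtain for the number of line searches. Section V summarizes the results.

**II. Representation of $H_+^{-1}$ as a Function of $t$.** We drop the index $K$ when discussing one iteration, and assume $g\neq0$, since otherwise the method stops. Let $B=H^{-1}$, so that $Bs=-g$, and put

$$c=-g's>0,\qquad b=y's,\qquad \rho=b/c,\qquad \delta=f(x)-f(z).$$

Fix $t_0\in(1,\infty]$ and let $A=(t_0+1)/(t_0-1)$, with $A=1$ if $t_0=\infty$. Norms are Euclidean.

THEOREM 1. *Let $H$ be positive definite, $b>0$ and $t_0\le t\le\infty$. Put*

$$w=-g/\sqrt c,\qquad u=y/\sqrt b,\qquad v=w-u/\sqrt\rho,\qquad \phi=\rho/(\rho+t-1).$$

*Then $H_+$ is positive definite, and its inverse satisfies*

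$$B_+=B-ww'+uu'+\phi\,vv',\tag{3}$$

$$\det B_+\ge\rho\det B,\qquad \operatorname{tr}B_+-\operatorname{tr}B\le A\frac{\|y\|^2}{b}-\frac{\|g\|^2}{A\max(1,\rho)\,c}.\tag{4}$$

*Proof.* Let $\tau=t-1$ be finite; the case $t=\infty$ follows by taking limits. Formula (1) is the DFP update of $H+\tau ss'/b$, whose inverse is $B-(1-\phi)ww'$. The inverse form of the DFP update gives

$$B_+=(I-ys'/b)\,\big(B-ww'+\phi\,ww'\big)\,(I-sy'/b)+uu'.$$

Since $(B-ww')s=0$ and $(I-ys'/b)w=v$, this is (3). The first three terms of (3) form the BFGS matrix, which is positive definite with determinant $\rho\det B$. This gives the first part of (4).

We shall use more than once the following case of the Cauchy–Schwarz inequality:

$$\frac{\|v_1+v_2\|^2}{r_1+r_2}\le\frac{\|v_1\|^2}{r_1}+\frac{\|v_2\|^2}{r_2}\qquad(r_1,r_2>0).\tag{5}$$

It yields

$$\phi\|v\|^2=\frac{\|\sqrt\rho\,w-u\|^2}{\rho+\tau}\le\frac{\rho\|w\|^2}{\rho+\tau/2}+\frac{2\|u\|^2}{\tau}.$$

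Hence the trace increases by at most $(1+2/\tau)\|u\|^2-\|w\|^2/(1+2\rho/\tau)$. Finally, $1+2/\tau\le A$. Q.E.D.

Following [2], define for $\Lambda>0$

$$\Psi_\Lambda(B)=\operatorname{tr}(B/\Lambda)-\ln\det(B/\Lambda)-n\ \ge0.$$

We also need some standard inequalities [13, §2.1]. Let $\Delta=f(x)-\min f$ and

$$d=f(x)-f(z)-\nabla f(z)'(x-z)=\delta+b-c.$$

If $f$ is convex, then $0\le d\le b$. In particular,

$$\delta\ge(1-\rho)c.\tag{6}$$

If in addition $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, then

$$\|y\|^2\le2Ld,\qquad\|y\|^2\le Lb,\qquad\|g\|^2\le2L\Delta.\tag{7}$$

If $f$ is $m$-strongly convex, then

$$d\ge\tfrac12m\|s\|^2,\qquad b\ge m\|s\|^2,\qquad\|g\|^2\ge2m\Delta.\tag{8}$$

We write $\mathcal F(m,L)$ for the class of functions with both properties, and $\kappa=L/m$.

**III. Choosing the Parameter $t$.** We first show that any choice $t\ge t_0>1$ succeeds. The value may change from one iteration to the next.

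THEOREM 2. *Let $f\in\mathcal F(m,L)$. Run (2) from any $x^{(0)}$ and any positive definite $H^{(0)}$, with $t\in[t_0,\infty]$ at each iteration. Put $\ell=1+\ln(4A^2\kappa)$ and $\Psi_0=\Psi_{4AL}(B^{(0)})$. Then*

$$\Delta^{(K)}\le\Delta^{(0)}\exp\left(-\frac{K-6A\sqrt\kappa\,\Psi_0}{56A^3\kappa^{3/2}\ell^2}\right).\tag{9}$$

*Proof.* Let $\Gamma=\Psi_{4AL}(B)-\Psi_{4AL}(B_+)$ and $W=\|g\|^2/(4A^2Lc)$. By (4) and (7),

$$\Gamma\ge\ln\rho+\frac{W}{\max(1,\rho)}-\min\Big(\frac14,\frac d{2b}\Big).\tag{10}$$

By (8) and $\|s\|\ge c/\|g\|$,

$$\frac dc\ge\frac1{8A^2\kappa W},\qquad\rho\ge\frac1{4A^2\kappa W}.\tag{11}$$

We claim that each iteration satisfies either

$$\Gamma\ge\frac1{6A\sqrt\kappa}\tag{12}$$

or

$$\delta\ge\frac{\|g\|^2}{16A^2L\ell}\quad\text{and}\quad\Gamma\ge-\ell.\tag{13}$$

*Case 1: $\rho\ge2$.* Here $\Gamma\ge\ln2-\frac14>\frac16$, so (12) holds.

*Case 2: $\frac12\le\rho<2$.* Since $\ln\rho\ge1-1/\rho=(d-\delta)/b$, (10) gives

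$$\Gamma\ge\frac d{2b}-\frac\delta b+\frac W2\ge\frac d{4c}+\frac W2-\frac{2\max(\delta,0)}c.$$

If $\delta\le cW/8$, then by (11)

$$\Gamma\ge\frac14\Big(\frac dc+W\Big)\ge\frac12\sqrt{\frac{dW}{c}}\ge\frac1{2\sqrt8\,A\sqrt\kappa},$$

which implies (12). Otherwise $\delta>\|g\|^2/(32A^2L)$, while (10) gives $\Gamma\ge-\ln2-\frac14$. Since $\ell>2$, (13) holds.

*Case 3: $\rho<\frac12$.* By (6), $\delta>c/2$. By (10), (11) and the inequality $W/2-\ln W\ge1-\ln2>\frac14$,

$$\Gamma\ge W-\ln W-(\ell-1)-\tfrac14\ge W/2-\ell+1.$$

If $W\ge2\ell$, then (12) holds. Otherwise $\delta>c/2=\|g\|^2/(8A^2LW)$, and (13) holds. This proves the claim.

Suppose $P$ of the first $K$ iterations satisfy (13). The sum of the $\Gamma$'s is at most $\Psi_0$, so $K-P\le6A\sqrt\kappa\,(\Psi_0+\ell P)$. Therefore

$$P\ge\frac{K-6A\sqrt\kappa\,\Psi_0}{7A\sqrt\kappa\,\ell}.$$

Each of these $P$ trials is accepted, and by (8) it multiplies $\Delta$ by at most $1-1/(8A^2\kappa\ell)$. No iteration increases $\Delta$. Q.E.D.

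For example, if the eigenvalues of $B^{(0)}$ lie in $[m,L]$, then $\Psi_0\le n\ln(4A\kappa)$.

For the final rate of convergence we assume that $f$ is twice differentiable near its minimizer $\hat x$, and that for some $\nu\in(0,1]$

$$\|\nabla^2f(x)-\nabla^2f(\hat x)\|=O(\|x-\hat x\|^\nu)\qquad(x\to\hat x).\tag{14}$$

Theorem 2 does not say that the rejected trial points approach $\hat x$. The next lemma allows for this. Let $\chi(\rho)=\ln\rho+1/\rho-1\ge0$.

LEMMA 1. *Let $f\in\mathcal F(m,L)$ satisfy (14), with $\nabla^2f(\hat x)=I$, and put $\rho_1=\exp(AL+1)$. There is a constant $C$, depending only on $f$ and $t_0$, such that every iteration with $t\ge t_0$ and $\|g\|\le1/C$ satisfies*

$$\Psi_1(B_+)-\Psi_1(B)\le\begin{cases}-1,&\rho\ge\rho_1,\\[2pt] C\|g\|^\nu-\big(\|v\|^2+\chi(\rho)\big)/C,&\rho<\rho_1.\end{cases}$$

*Proof.* By (4) and (7), the left side is at most $AL-\ln\rho$. This settles the first case.

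Let $\rho<\rho_1$. From $m\|s\|^2\le b=\rho c$ we obtain

$$\|s\|\le\rho\|g\|/m.\tag{15}$$

Also $\|x-\hat x\|\le\|g\|/m$, so the whole step lies within $O(\|g\|)$ of $\hat x$. By (14), the vector $e=(y-s)/\sqrt b$ is $O(\|g\|^\nu)$.

Since $v's=0$, we have $v'u=v'e$. Moreover $\|u\|^2=1+u'e$. Substituting $w=v+u/\sqrt\rho$ in (3) gives

$$\Psi_1(B_+)-\Psi_1(B)\le-(1-\phi)\|v\|^2-\chi(\rho)-\frac{2v'e}{\sqrt\rho}+\Big(1-\frac1\rho\Big)u'e.$$

The factor $1-\phi$ is bounded away from zero, because $\rho<\rho_1$ and $t\ge t_0$. Since $\|u\|^2\le L$ and $1/\rho\le2+2\chi(\rho)$, the last two terms are $O(\|g\|^\nu)\,(1+\|v\|^2+\chi(\rho))$. The result follows for small $\|g\|$. Q.E.D.

THEOREM 3. *Assume the hypotheses of Theorem 2 and (14), and suppose the method does not stop. Then only finitely many trials are rejected, the matrices $H^{(K)}$ and $B^{(K)}$ are bounded, and*

$$\sum_K\left(\frac{\|x^{(K+1)}-\hat x\|}{\|x^{(K)}-\hat x\|}\right)^2<\infty.$$

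*In particular, the convergence is Q-superlinear.*

*Proof.* By affine invariance we may take $\nabla^2f(\hat x)=I$, changing $m$ and $L$ accordingly. By (7) and (9), $\sum\|g^{(K)}\|^\nu<\infty$. Summing the inequalities of Lemma 1 shows that $\Psi_1(B^{(K)})$ is bounded, which bounds the matrices and their inverses. It also shows that $\rho\ge\rho_1$ only finitely often, and that $\sum(\|v\|^2+\chi(\rho))<\infty$.

Hence $\|v\|$ and $\rho-1$ are square summable. Since $\|u\|\to1$, also $\|w\|\to1$. Now

$$\nabla f(z)=g+y=\sqrt c\,\big((\sqrt\rho-1/\sqrt\rho)\,u-v\big),\qquad\|g\|=\sqrt c\,\|w\|,$$

so the ratios $\|\nabla f(z)\|/\|g\|$ are square summable. Once they fall below $\kappa^{-1/2}$, (7) and (8) give $f(z)<f(x)$, and every trial is accepted. Finally, $m\|x-\hat x\|\le\|\nabla f(x)\|\le L\|x-\hat x\|$ for all $x$. Q.E.D.

We now show that the range $t>1$ cannot be enlarged. Powell [16] observed that DFP with unit steps can be extremely slow on a quadratic. The construction below takes from [12] the idea of making the iterates wind around a circle while perturbing some gradients radially. Since the step lengths are no longer free, we also need a tangential perturbation to hold the orbit in place.

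THEOREM 4. *Let $n\ge2$.*

(a) *For each $t<1$ there are initial data for which the first update on $f=\frac12\|x\|^2$ is undefined, and others for which it is indefinite.*

(b) *Let $t=1$ and $0<\epsilon<1$. There are $f\in C^2(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\epsilon$ everywhere, a point $x^{(0)}$ and a positive definite $H^{(0)}$ such that every iteration of (2) satisfies*

$$\|g\|\ge\tfrac12,\qquad f(z)\le f(x)+\tfrac12g's,\qquad|\nabla f(z)'s|\le\tfrac34|g's|.\tag{16}$$

*Proof.* It suffices to take $n=2$. Further variables can be added with a separate term $\frac12\|x_\perp\|^2$, initial value zero, and a block diagonal initial matrix.

For (a), take

$$H^{(0)}=(1-t)(1+r)\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},$$

and choose $x^{(0)}$ so that $s=y=(1,0)'$. At $r=0$ the last term of (1) has a zero denominator and a nonzero numerator. For $0<r<\frac13$, the diagonal entries of $H^{(1)}$ have opposite signs.

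For (b), we prescribe points and gradients in blocks of four steps, and construct $f$ afterwards. The gradient at each point will equal the point itself, except at the second point of each block.

*Step 1: coordinates for one block.* The recurrence is unchanged by a rotation, or by a common dilation of $x$ and $g$. So let a block start at $x=g=(0,1)'$. Write its initial matrix as $EJE$, where

$$E=\begin{pmatrix}1&0\\0&\eta\end{pmatrix},\qquad J=J(a,p)=\begin{pmatrix}1/a&-p\\-p&1+ap^2\end{pmatrix},\qquad\eta,a>0.$$

The matrices $J(a,p)$ are exactly the positive definite matrices with $(J^{-1})_{22}=1$.

Put $x=(\eta U,\,1+\eta^2V)'$ and $G=(g_1/\eta,\,g_2)'$. In the variables $(U,V)$ the step is $-JG$, and $J$ undergoes the DFP update. At the five points $i=0,\dots,4$ of the block, prescribe $G_i=(U_i,\,1+\eta^2V_i)'$, except that

$$G_1=(U_1+\xi,\ 1+\eta^2V_1-\zeta)'.$$

Let $b_i,c_i$ be the values of $b,c$ in these variables, and let $Y_i=G_{i+1,2}-G_{i,2}$. The inverse form of the DFP update gives

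$$(J_{i+1}^{-1})_{22}=(J_i^{-1})_{22}+\frac{2Y_iG_{i,2}}{b_i}+Y_i^2\,\frac{b_i+c_i}{b_i^2}.\tag{17}$$

*Step 2: the limit $\eta=\zeta=0$.* Now $Y_i=0$, so $(J_i^{-1})_{22}=1$ throughout. Define

$$p_i=U_{i+1}-U_i,\qquad k_i=\frac{V_{i+1}-V_i}{p_i},\qquad a_i=\frac{G_{i+1,1}-G_{i,1}}{p_i}.$$

The secant equation forces

$$J_{i+1}=\frac1{a_i}\begin{pmatrix}1&k_i\\k_i&a_i+k_i^2\end{pmatrix}.$$

The initial matrix has the same form, with $a_{-1}=a$ and $k_{-1}=-ap$. Computing $-J_iG_i$ gives

$$a_{i-1}p_i=-(G_{i,1}+k_{i-1}),\qquad k_i=k_{i-1}-1/p_i.$$

Let $p_4$ be the first component of $-J_4G_4$. Then $p_0=p$, and for $i=0,\dots,3$,

$$a_ip_ip_{i+1}=1+(a_{i-1}-a_i)p_i^2,\qquad b_i=a_ip_i^2,\qquad c_i=1+a_{i-1}p_i^2.\tag{18}$$

Here $a_0=1+\xi/p_0$, $a_1=1-\xi/p_1$ and $a_2=a_3=1$.

At $a=1$, $\xi=0$, the $p_i$ alternate between $p$ and $1/p$. At that point the derivatives of $\ln(p_ip_{i+1})$ with respect to $\xi$, for $i=0,\dots,3$, are

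$$-p-p^{-1},\qquad p+p^{-1}+p^{-3},\qquad-p^3,\qquad0.$$

Taking the alternating sum yields

$$\partial\ln p_4/\partial\xi=p^3+2p+2p^{-1}+p^{-3}>0.\tag{19}$$

From now on $p=\sqrt2$. No denominator vanishes at $(a,\xi,\eta^2,\zeta)=(1,0,0,0)$, so all the scaled quantities of the block are smooth functions of these four parameters near that point.

*Step 3: passing to the next block.* Rotate the last point of the block to $(0,r)'$, $r>0$. The matrix becomes $ESJ_4S'E$, where

$$S=\frac1r\begin{pmatrix}1+\eta^2V_4&-\eta^2U_4\\U_4&1+\eta^2V_4\end{pmatrix},\qquad r^2=\eta^2U_4^2+(1+\eta^2V_4)^2.$$

Let $q=((SJ_4S')^{-1})_{22}$. The next block has scale $\bar\eta=\eta/\sqrt q$ and matrix

$$J(\bar a,\bar p)=\operatorname{diag}(1,\sqrt q)\,SJ_4S'\,\operatorname{diag}(1,\sqrt q).$$

The quantities $q,\bar a,\bar p$ are smooth in the four parameters. When $\eta=\zeta=0$ they equal $1,1,p_4$. By (19) and the implicit function theorem, we can choose $\xi=O(|a-1|+\eta^2+|\zeta|)$ so that $\bar p=\sqrt2$ exactly.

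Take $\zeta=\eta^{3/2}$, and suppose that $|a-1|\le\eta$ with $\eta$ small. Then $\xi=O(\eta)$ and $\bar a=1+O(\eta^{3/2})$. Up to $O(\eta^2)$, the numbers $Y_0,\dots,Y_3$ are $-\zeta,\zeta,0,0$. Also $b_0=2+O(\eta)$, $b_1=\frac12+O(\eta)$, and the second column of $S^{-1}$ is $(0,1)'+O(\eta^2)$. Thus (17) gives $q=1+3\eta^{3/2}+O(\eta^2)$, and

$$\bar\eta^{-3/2}=\eta^{-3/2}+\tfrac94+O(\eta^{1/2}).$$

In particular, $\bar\eta<\eta$ and $|\bar a-1|\le\bar\eta$. Starting with $a=1$ and a small $\eta_0$, we can therefore continue indefinitely. The successive scales satisfy

$$2\le\eta_{j+1}^{-3/2}-\eta_j^{-3/2}\le3,\qquad\sum_j\eta_j^2=O(\eta_0^{1/2}).\tag{20}$$

*Step 4: construction of $f$.* Below, $o(1)$ is uniform over all steps as $\eta_0\to0$. By (18), a step of block $j$ turns the point clockwise through the angle $\eta_j(p_i+o(1))$ and reduces $\ln\|x\|$ by $\eta_j^2(1+p_i^2/2+o(1))$. Here $p_i^2$ is alternately $2+o(1)$ and $\frac12+o(1)$. By (20), all the radii are $1+o(1)$.

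The points are well separated. Take a point in block $j$, and let $N=\lfloor1/\eta_j\rfloor$. Each of the next $N$ points differs from it in angle by between $\eta_j/2$ and $2$. During those $N$ steps the scale stays above $\eta_j/2$, by (20), so the radius falls by at least a fixed multiple of $\eta_j$. Hence all later points are at distance at least $3\sigma\eta_j$, for an absolute constant $\sigma>0$. Since the $\eta_j$ decrease, the balls of radius $\sigma\eta_j$ about the points of block $j$, over all $j$, are disjoint.

Put $z_j=x^{(4j+1)}$ and $e_j=g^{(4j+1)}-z_j$, so that $\|e_j\|=O(\eta_j^{3/2})$. Let $\psi$ be a smooth function supported in the unit ball and equal to one near zero. Define

$$f(x)=\tfrac12\|x\|^2+\sum_j\psi\Big(\frac{x-z_j}{\sigma\eta_j}\Big)\,e_j'(x-z_j).$$

The terms of the sum have disjoint supports and $C^2$ norms $O(\eta_j^{1/2})$, which tend to zero. So $f\in C^2$ and $\|\nabla^2f-I\|=O(\eta_0^{1/2})$. At every prescribed point, $f$ has the prescribed gradient and the value $\frac12\|x\|^2$.

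Up to $o(1)$, $\delta/c$ alternates between $\frac23$ and $\frac56$, and $\rho$ alternates between $\frac23$ and $\frac13$. Thus, for small $\eta_0$, every trial is accepted and (16) holds. Q.E.D.

COROLLARY. *Let $n\ge2$ and fix $t\in(-\infty,\infty]$. Iteration (2) is well defined and converges to the minimizer for every strongly convex $f$ with Lipschitz gradient, every $x^{(0)}$ and every positive definite $H^{(0)}$, if and only if $t>1$.*

By (16), the failure at $t=1$ persists under any strong Wolfe search which tries the unit step first and has decrease constant at most $\frac12$ and curvature constant at least $\frac34$.

Two examples in one variable show the limits of Theorem 2. In one variable every $t$ gives $H_+=s/y$.

First, the comparison in (2) cannot simply be omitted. Without it the iteration is the secant method, which is known to have cycles of period four. For instance, let $r=2+\sqrt5$, and let $f'$ be odd and piecewise linear with positive slopes, with $f'(1)=1$ and $f'(r)=(1+\sqrt5)/2$. Then $-r,-1,r,1$ is a cycle.

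Second, long runs of rejections do occur. Let $f'(x)=Lx-1$ for $x\le1/L$ and $f'(x)=m(x-1/L)$ otherwise, and start with $x^{(0)}=0$, $B^{(0)}=m$. A trial from $0$ is rejected whenever $B\le\frac12\sqrt{mL}$, and then $B_+\le B+m$. So the first $\lfloor\sqrt\kappa/2\rfloor$ trials are all rejected.

**IV. General Convex Functions.** Without strong convexity $b$ may vanish, and (1) may be undefined. We therefore safeguard the vector $y$. Fix $\beta\in(0,\infty]$ and define

$$\theta=\min(1,\beta/b),\qquad
\rho_*=\begin{cases}1/4,&\delta>c/4,\\3/2,&\delta\le c/4,\end{cases}\qquad
\lambda=\max(0,\rho_*-\theta\rho),\qquad
\tilde y=\theta y-\lambda g,\tag{21}$$

with $\theta=1$ if $b=0$. The *safeguarded method* is (2) with $t=\infty$ and with $\tilde y$ in place of $y$.

Adding a multiple of $Bs=-g$ to $y$ is a form of Powell's damping [15], and function values have been used to modify the secant equation in [21]. Unlike safeguards which impose Euclidean bounds on the pair $(s,\tilde y)$, as in [4], (21) is affine invariant.

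We have $s'\tilde y=\tilde\rho c$, where $\tilde\rho=\max(\theta\rho,\rho_*)\ge\frac14$. Thus positive definiteness is preserved, and

$$\det B_+=\tilde\rho\det B,\qquad\operatorname{tr}B_+-\operatorname{tr}B=\frac{\|\tilde y\|^2}{\tilde\rho c}-\frac{\|g\|^2}c.\tag{22}$$

LEMMA 2. *Let $f$ be convex and differentiable, and let $M>0$. Suppose that each of the first $K$ iterations of the safeguarded method satisfies*

$$\begin{aligned}\|y\|^2&\le Mb+\|g\|^2/64&&\text{if }\theta=1,\\
\|\theta y\|^2+\tfrac94\|g\|^2&\le2M\beta&&\text{if }\theta<1.\end{aligned}\tag{23}$$

*Then at least $P_K=(K-7\Psi_{8M}(B^{(0)}))/15$ of them have $\delta\ge\|g\|^2/(512M)$.*

*Proof.* Suppose first that $\theta=1$. If $\rho_*=\frac14$, then $\lambda\le\frac14$. If $\rho_*=\frac32$, then (6) gives $\rho\ge\frac34$, so $\lambda\le\frac34$. In both cases $\lambda^2/\tilde\rho\le\frac38$. Since $\tilde\rho c\ge\max(b,c/4)$,

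$$\frac{\|\tilde y\|^2}{\tilde\rho c}\le\frac{2\|y\|^2}{\tilde\rho c}+\frac{3\|g\|^2}{4c}\le2M+\frac{7\|g\|^2}{8c}.$$

Suppose next that $\theta<1$, so that $\theta b=\beta$. If $\lambda>0$, then $\beta/c<\frac32$ and $\lambda\le\frac32$. By (5),

$$\frac{\|\tilde y\|^2}{\tilde\rho c}\le\frac{\|\theta y\|^2}\beta+\frac{\lambda\|g\|^2}c\le\frac{\|\theta y\|^2+\frac94\|g\|^2}\beta,\tag{24}$$

which is at most $2M$.

In either case (22) shows that the decrease $\Gamma$ of $\Psi_{8M}$ satisfies

$$\Gamma\ge\ln\tilde\rho-\frac14+\frac{\|g\|^2}{64Mc}>-2.$$

If $\delta\le c/4$, then $\Gamma\ge\ln\frac32-\frac14>\frac17$. If $c\le\|g\|^2/(128M)$, then $\Gamma\ge\frac74-\ln4>\frac17$. In each remaining iteration, $\delta>c/4>\|g\|^2/(512M)$. If there are $P$ of these, then $(K-P)/7-2P\le\Psi_{8M}(B^{(0)})$. Q.E.D.

THEOREM 5. *Let $f$ be convex and differentiable on $\mathbb R^n$, and suppose that the set $\Omega=\{x:f(x)\le f(x^{(0)})\}$ lies within distance $R$ of a minimizer. Run the safeguarded method from any positive definite $H^{(0)}$, and suppose it does not stop at a minimizer.*

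(a) *If $\beta<\infty$, then $f(x^{(K)})\to\min f$.*

(b) *Let $\nabla f$ be $L$-Lipschitz, and put $M=L\max(1,5\Delta^{(0)}/\beta)$. Whenever $P_K>0$,*

$$\Delta^{(K)}\le512MR^2/P_K.$$

*If $f$ is also $m$-strongly convex, then $\Delta^{(K)}\le\Delta^{(0)}\exp\big(-mP_K/(256M)\big)$.*

(c) *If $f\in\mathcal F(m,L)$ satisfies (14), then $\tilde y=y$ for all large $K$, and the conclusions of Theorem 3 hold.*

*Proof.* (a) Suppose the assertion is false. Since $\Delta\le R\|g\|$, there is $\gamma>0$ with $\|g^{(K)}\|\ge\gamma$ for all $K$. A differentiable convex function is continuously differentiable, so there is $r>0$ such that

$$f(x+h)\le f(x)+\nabla f(x)'h+r\gamma/12\qquad(x\in\Omega,\ \|h\|=r).$$

Convexity at the trial point $z$, wherever it lies, gives $f(x+h)\ge f(x)-d+\nabla f(z)'h$. Taking $h$ along $y$ and using $d\le b$, we obtain

$$\|y\|\le b/r+\gamma/12.$$

If $\theta=1$, then $b\le\beta$, so $\|y\|^2\le(2\beta/r^2)b+\gamma^2/72$. If $\theta<1$, then $\|\theta y\|\le\beta/r+\gamma/12$. The gradient is bounded on $\Omega$, so one constant $M$ satisfies (23) at every iteration. By Lemma 2, $f$ falls infinitely often by at least $\gamma^2/(512M)$, which is impossible.

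(b) By (7), $\|y\|^2\le Lb$ and $\|g\|^2\le2L\Delta^{(0)}$. When $\theta<1$ we also have $\|\theta y\|^2\le\theta L\beta$. Thus (23) holds. Each iteration counted in Lemma 2 increases $1/\Delta$ by at least $\delta/\Delta^2\ge1/(512MR^2)$. Under strong convexity, it multiplies $\Delta$ by at most $1-m/(256M)$.

(c) Take coordinates with $\nabla^2f(\hat x)=I$, changing $m$ and $L$ accordingly. By (b), $\sum\|g^{(K)}\|^\nu<\infty$. We show that for large $K$, each iteration with $\theta<1$ or $\lambda>0$ reduces $\Psi_1$ by at least $\frac1{20}$.

Suppose $\theta=1$ and $\lambda>0$. Then $\rho<\frac32$, so $s\to0$ by (15). Consequently

$$\frac{\|y\|^2}b=1+o(1),\qquad\delta=c-\Big(\frac12+o(1)\Big)b,\qquad\frac{\|g\|^2}c\ge\frac c{\|s\|^2}=\frac{1+o(1)}\rho.$$

By (5) and (22), the change in $\Psi_1$ is at most

$$\|y\|^2/b-(1-\lambda)\|g\|^2/c-\ln\rho_*.$$

If $\rho_*=\frac14$, this is at most $1-3+\ln4+o(1)$. If $\rho_*=\frac32$, then $\delta\le c/4$ forces $\rho=\frac32+o(1)$ and $\lambda=o(1)$, so the change is at most $\frac13-\ln\frac32+o(1)$. Both bounds are eventually below $-\frac1{20}$.

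Suppose $\theta<1$. Then $\|s\|^2\ge b/L>\beta/L$, while $g\to0$. Hence $\rho\to\infty$ by (15). Also $\delta\le\|g\|\|s\|-\frac12m\|s\|^2<0$ eventually, so $\tilde\rho\ge\frac32$. By (22) and (24), the change in $\Psi_1$ is at most $\theta L-\ln\tilde\rho+o(1)$. Either $\ln\tilde\rho\ge L+1$, or $\theta\le\tilde\rho/\rho=o(1)$. In both cases the change is at most $-\ln\frac32+o(1)$.

By Lemma 1, all other iterations together increase $\Psi_1$ by a finite amount. Since $\Psi_1\ge0$, the safeguard acts only finitely often. Theorem 3 applies from then on. Q.E.D.

Part (a) assumes no Lipschitz or Hölder condition on the gradient. By comparison, Powell's theorem for BFGS with a line search [14] assumes bounded second derivatives, and its extension in [9] retains smoothness away from the minimizer.

**V. Summary of Results.** Table I lists the guarantees. The counts are evaluations sufficient to reach accuracy $\epsilon$, relative in the strongly convex case and absolute otherwise. The symbol $\Psi_0$ denotes the initial value of the potential used in the relevant theorem, and constants may depend on $t$.

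TABLE I

| Method | Functions | Result |
|---|---|---|
| (2), $t<1$ | Quadratic, $n\ge2$ | Can break down |
| (2), $t=1$ | $\mathcal F(m,L)$, any $\kappa>1$, $n\ge2$ | Can fail to converge |
| (2), $1<t\le\infty$ | $\mathcal F(m,L)$ | $O(\sqrt\kappa\,\Psi_0+\kappa^{3/2}\ln^2(2\kappa)\ln(1/\epsilon))$ |
| Safeguarded, $\beta=\infty$ | $\mathcal F(m,L)$ | $O(\Psi_0+\kappa\ln(1/\epsilon))$ |
| Safeguarded, $\beta=\infty$ | Convex, Lipschitz gradient, bounded level set | $O(\Psi_0+LR^2/\epsilon)$ |
| Safeguarded, $\beta<\infty$ | Convex, differentiable, bounded level set | Converges in value |

In the third and fourth rows the convergence is Q-superlinear under (14). The constant $A$ in (9) is smallest at $t=\infty$, the value which Shanno and Kettler preferred on other grounds.

We have not shown that the power $\frac32$ in (9) is best possible; the same power appears in the analysis of exact searches in [10]. We also do not know whether the safeguard is needed for strictly convex functions with Lipschitz gradient. No claim is made about nonconvex functions, and no numerical comparison has been carried out.

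---

1. C. G. Broyden, J. E. Dennis, Jr. & J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

2. R. H. Byrd & J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.

3. R. H. Byrd, J. Nocedal & Y. Yuan, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 1171–1190.

4. F. E. Curtis, D. P. Robinson & B. Zhou, "A self-correcting variable-metric algorithm framework for nonsmooth optimization," *IMA J. Numer. Anal.*, v. 40, 2020, pp. 1154–1187.

5. W. C. Davidon, "Variance algorithm for minimization," *Comput. J.*, v. 10, 1968, pp. 406–410.

6. L. Ding, Q. Jin, J. Yang & B. Zhou, "On the complexity of the BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.

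7. W. Gao & D. Goldfarb, "Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions," arXiv:1612.06965, 2016.

8. J. Guo & A. S. Lewis, "Rescaling nonsmooth optimization using BFGS and Shor updates," preprint, 2018.

9. J. Guo & A. S. Lewis, "Nonsmooth variants of Powell's BFGS convergence theorem," *SIAM J. Optim.*, v. 28, 2018, pp. 1301–1311.

10. Q. Jin, R. Jiang & A. Mokhtari, "Non-asymptotic global convergence rates of BFGS with exact line search," arXiv:2404.01267, 2024.

11. Q. Jin, R. Jiang & A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search," arXiv:2404.16731, 2024.

12. B. Liu, Z. Wang, Z. Wen, Y. Yuan & L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.

13. Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

14. M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," *Nonlinear Programming*, SIAM–AMS Proc., v. 9, 1976, pp. 53–72.

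15. M. J. D. Powell, "A fast algorithm for nonlinearly constrained optimization calculations," *Numerical Analysis*, Lecture Notes in Math., v. 630, Springer, 1978, pp. 144–157.

16. M. J. D. Powell, "How bad are the BFGS and DFP methods when the objective function is quadratic?" *Math. Programming*, v. 34, 1986, pp. 34–47.

17. A. Rodomanov, "Global complexity analysis of BFGS," arXiv:2404.15051, 2024.

18. D. F. Shanno, "Conditioning of quasi-Newton methods for function minimization," *Math. Comp.*, v. 24, 1970, pp. 647–656.

19. D. F. Shanno & P. C. Kettler, "Optimal conditioning of quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 657–664.

20. J. Yu, W. Gao & L. Luo, "Explicit global convergence rates of BFGS without line search," arXiv:2509.22508, 2025.

21. Y. Yuan, "A modified BFGS algorithm for unconstrained optimization," *IMA J. Numer. Anal.*, v. 11, 1991, pp. 325–332.
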